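# Tight step counts for the primal–dual symmetric relaxation over the nonnegative orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vera, Rivera and Peña solve whichever of the systems

$$Ax=0,\ x>0 \qquad\text{and}\qquad -A^{\mathrm T}y>0$$

is feasible by following the central path of a conic relaxation. If $A\in\mathbb R^{m\times n}$ has Renegar condition number at most $\kappa$, they need $O(\sqrt n\log(n\kappa))$ iterations.

We determine how far long steps can lower this count. We consider all methods that keep their initial $x$ and their stopping tests, stay in a two-sided wide neighborhood of the path, and change each coordinate of $x$ by at most a constant factor per step. For large $n$, and $\kappa$ between a constant and $2^n$, the optimal worst-case number of steps is

$$\Theta\Big(\sqrt n\,\log\Big(1+\frac{\kappa}{\log n}\Big)\Big).$$

An explicit Newton method attains this bound. Within this class, the original bound is therefore optimal for $n^{\Omega(1)}\le\kappa\le 2^n$, while for a sufficiently large constant $\kappa$ the right order is $\sqrt n/\log n$.

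## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$. Unless $A$ is ill-posed, exactly one of the systems

$$Ax=0,\quad x>0 \tag{1}$$

and

$$-A^{\mathrm T}y>0 \tag{2}$$

has a solution. Vera, Rivera and Peña [13], extending [4], relax such a pair to a primal–dual pair of conic programs, for any self-scaled cone. For the orthant, their Theorem 3.3 gives a solution after $O(\sqrt n\log(n\,\mathcal C(A)))$ short steps, where $\mathcal C(A)$ is Renegar's condition number.

This relaxation leaves an adversary little freedom. Its objective and right-hand side are fixed, and $x$ is confined to a Euclidean ball. One may therefore hope that a small condition number makes the central path easy to follow. We show that it does so only to a limited extent: the optimal number of long steps has order $\sqrt n\log(1+\mathcal C(A)/\log n)$ in the worst case.

The term $\log n$ has the same origin in both bounds. The path is governed by the matrices $I+\lambda^2A^{\mathrm T}A$. To make it turn $\sqrt n$ times while $\lambda$ grows by a constant factor, one has to pass motion through about $\log n$ dyadic time scales. When $\|A\|=1$ and $\lambda\ge1$, a fraction of order $1/\lambda$ is lost at each scale. So the path can only become difficult once $\lambda$ reaches order $\log n$.

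The closest earlier lower bounds concern general linear programs. Todd and Ye [12] obtain order $n^{1/3}$ for long-step methods. The redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [5, 9] come within logarithmic factors of $\sqrt n$. Allamigeon, Benchimol, Gaubert and Joswig [1] obtain exponential bounds with extremely large coefficients. These constructions choose the entire program, and do not give bounds for a prescribed value of $\mathcal C(A)$. Our bound is sharp in both parameters, down to constant condition numbers. It concerns this relaxation and two-sided neighborhoods only, and does not limit, for instance, first-order or rescaling algorithms.

Several ingredients come from elsewhere. Equation (5) below is a diagonal scaling equation of the kind studied by Khachiyan and Kalantari [6]. Counting steps by an integral along the path goes back to Sonnevend, Stoer and Zhao [11], and Mądry [8] exploits the role of the 4-norm. Our regularity estimate uses hole filling [14] and a discrete form of the inequality $\int \dot v^4/v^2\le 9\int\ddot v^2$ (cf. [7]). It was suggested by the boundedness of $v\mapsto|v|$ on Sobolev spaces of order slightly above one [3]. Our hard instances use repeated folding, as in [2, 15].

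Section 2 recalls the relaxation and defines the class of methods. Section 3 states the two main theorems and derives them from four propositions, which are proved in Sections 4 and 5.

Products, quotients, logarithms, positive parts and inequalities of vectors are componentwise. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean and operator norms. Let $\rho_P(A)$ and $\rho_D(A)$ be the distances to infeasibility of (1) and (2), as in [13]. Then

$$\mathcal C(A)=\frac{\|A\|}{\max\{\rho_P(A),\rho_D(A)\}},$$

and $A$ is well-posed when this number is finite. We use Renegar's characterization ([10], [13, Prop. 1.1]), written in terms of support functions.

**Proposition 1.1 (Renegar)** *For every $A$,*

$$\rho_P(A)=\min_{\|y\|=1}\|(A^{\mathrm T}y)_+\|,\qquad \rho_D(A)=\min_{x\ge0,\ \|x\|=1}\|Ax\|.$$

## 2 Reformulation

The relaxation of [13] is the pair

$$\min\{\tau:\ x\ge0,\ \|x\|\le1,\ \|Ax\|\le\tau\},\qquad \min\{\eta:\ s:=y'-A^{\mathrm T}y\ge0,\ \|y\|\le1,\ \|y'\|\le\eta\}. \tag{3}$$

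By a *point* we mean a tuple $(x,\tau,y,y',\eta)$ that satisfies all these inequalities strictly. Its duality gap splits as

$$\tau+\eta=\sum_{i=1}^n x_is_i+(\eta-x^{\mathrm T}y')+(\tau+y^{\mathrm T}Ax). \tag{4}$$

To a point we associate

$$\mu:=\frac{\tau+\eta}{n+4},\qquad \lambda:=\frac1{\sqrt{\tau\eta}}.$$

On the central path $x_is_i=\mu$, and each of the last two terms of (4) equals $2\mu$.

**Definition 2.1** For $\Gamma\ge4$, the neighborhood $\mathcal W_\Gamma$ consists of the points with

$$\mu/\Gamma\le x_is_i\le\Gamma\mu\ \ (1\le i\le n),\qquad \eta-x^{\mathrm T}y'\le\Gamma\mu,\qquad \tau+y^{\mathrm T}Ax\le\Gamma\mu.$$

The narrow neighborhoods $\mathcal N_\beta$ of [13] lie in $\mathcal W_4$.

Let $\bar x$ minimize $\|(\bar x-x)/x\|$ subject to $A\bar x=0$. We call a point *terminal* if $-A^{\mathrm T}y>0$ or $\bar x>0$. These are the stopping tests of [13].

**Definition 2.2** A *$\Gamma$-trajectory* is a finite sequence of points of $\mathcal W_\Gamma$ such that $x$ is a multiple of $\mathbf 1$ at the first point, the last point is terminal, and consecutive points satisfy $x/\Gamma\le x^+\le\Gamma x$.

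The directions of the steps, and the work spent on finding them, are unrestricted.

We next eliminate the auxiliary variables. Put $M_\lambda=I+\lambda^2A^{\mathrm T}A$. For a weight vector $\omega>0$, let $u(\lambda,\omega)$ minimize $\frac12u^{\mathrm T}M_\lambda u-\sum\omega_i\ln u_i$. It is the unique positive solution of

$$\omega/u=M_\lambda u. \tag{5}$$

**Proposition 2.3**

*(a) At a point of $\mathcal W_\Gamma$, the vectors $\sqrt{\eta/\mu}\,x$ and $u(\lambda,xs/\mu)$ agree in each coordinate up to a factor $\Gamma^2+2$.*

*(b) Let $u>0$ and $\lambda>0$ satisfy $\|u\,(M_\lambda u)-\mathbf 1\|\le1/64$. Put $a=2+\|u\|^2$, $a'=2+\lambda^2\|Au\|^2$ and $\mu_*=1/(\lambda\sqrt{aa'})$. Then*

$$x=u/\sqrt a,\quad \tau=a'\mu_*,\quad \eta=a\mu_*,\quad y=-Ax/\tau,\quad y'=\eta x \tag{6}$$

*is a point of $\mathcal W_4$.*

**Proof.** (a) Put $\omega=xs/\mu$, $\hat u=\sqrt{\eta/\mu}\,x$, and

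$$e_1=\frac{y'-\eta x}{\sqrt{\eta\mu}},\qquad e_2=-\frac{\tau y+Ax}{\sqrt{\tau\mu}}.$$

Expanding the squares and using Definition 2.1 gives $\|e_1\|^2,\|e_2\|^2\le2\Gamma$. The definition of $s$ reads $\omega/\hat u=M_\lambda\hat u+e_1+\lambda A^{\mathrm T}e_2$. Subtract (5) and take the inner product with $\Delta=\hat u-u$. With $r=\hat u/u$ we get

$$-\sum_i\omega_i(r_i+r_i^{-1}-2)=\|\Delta\|^2+\Delta^{\mathrm T}e_1+\|\lambda A\Delta\|^2+(\lambda A\Delta)^{\mathrm T}e_2\ge-\Gamma.$$

Since $\omega_i\ge1/\Gamma$, it follows that $r_i+r_i^{-1}\le\Gamma^2+2$.

(b) We have $\tau\eta=\lambda^{-2}$, $\|x\|^2=1-2/a$ and $\|y\|^2=1-2/a'$. Hence $s=\eta M_\lambda x$ and $xs=\mu_*\,u\,(M_\lambda u)$, and the last two terms of (4) equal $2\mu_*$. In particular $|\mu/\mu_*-1|\le1/64$, and the claim follows. □

## 3 Solving the pair with long steps

Our main results are the following.

**Theorem 3.1** *For every well-posed $A$, Algorithm LS of Section 3.2 solves (1) or (2). Its accepted iterates form a 4-trajectory, and the total number of linear systems it solves is*

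$$O\Big(\sqrt n\,\ln\Big(1+\frac{\mathcal C(A)}{\ln n}\Big)\Big).$$

**Theorem 3.2** *For every $\Gamma\ge4$ there are $c_0,n_0,\kappa_0>0$ with the following property. If $n\ge n_0$ and $\kappa_0\le\kappa\le2^n$, then there is a matrix $A$ with $n$ columns, fewer than $n$ rows, and $\mathcal C(A)\le\kappa$, on which every $\Gamma$-trajectory has at least*

$$c_0\sqrt n\,\ln\Big(1+\frac{\kappa}{\ln n}\Big)$$

*steps.*

The lower bound extends to two familiar classes in which no bound on $x^+/x$ is imposed.

**Corollary 3.3** *Consider runs from a point with $x$ a multiple of $\mathbf 1$ and $\mu\le n\|A\|$ to a terminal point. With different constants, Theorem 3.2 also holds for*

*(a) the number of segments of any polygonal path in $\mathcal W_\Gamma$ along which $\mu$ does not increase;*

*(b) the number of steps of any method whose iterates lie in $\mathcal W_\Gamma$ and which uses Nesterov–Todd directions [13, (17)], with any targets in $[0,\mu]$ and any step lengths in $(0,1]$.*

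We do not claim the upper bound for these two classes, since Algorithm LS resets the auxiliary variables by (6).

### 3.1 Properties of the path

In this subsection $\|A\|=1$ and $\kappa=\mathcal C(A)<\infty$. Write

$$\lambda=e^\theta,\qquad u(\theta)=u(e^\theta,\mathbf 1),\qquad d(\theta)=\dot u(\theta)/u(\theta).$$

The curve $u(\theta)$ is smooth by the implicit function theorem. Let $\iota=0$ if $\rho_P(A)>0$, and $\iota=1$ if $\rho_D(A)>0$.

**Proposition 3.4** *Let $v(\theta)=e^{\iota\theta}u(\theta)$ and $w=1/v$. For $h>0$,*

$$-\langle v(\theta+h)-v(\theta),\,w(\theta+h)-w(\theta)\rangle\le n\min\{1,\kappa/\lambda\}^2\sinh^2h.$$

*In particular, $\|d+\iota\mathbf 1\|\le\sqrt n\min\{1,\kappa/\lambda\}$.*

**Proof.** See Section 4.1. □

For an integer $k$, put

$$S_k=\sqrt n\min\{1,\kappa e^{-k}\},\qquad I_k=\Big(\int_k^{k+1}\|d\|_4^2\,d\theta\Big)^{1/2}.$$

Proposition 3.4 gives $I_k\le S_k+n^{1/4}$. The key to Theorem 3.1 is that this estimate improves when $e^k$ is small compared with $\ln n$.

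**Proposition 3.5** *There are absolute constants $c,C>0$ such that, whenever $e^k\le\ln n$,*

$$I_k\le C\big(S_k\,n^{-c/(1+e^k)}+n^{0.48}\big).$$

**Proof.** See Section 4.2. □

### 3.2 The algorithm

The algorithm applies Newton's method to (5) with $\omega=\mathbf 1$, and adapts the increment of $\ln\lambda$. We write $U=\operatorname{diag}(u)$.

**Algorithm LS$(A)$**

(i) Set $u=\mathbf 1$, $\lambda=1/(8\sqrt n\|A\|_F)$ and $h=1$.

(ii) If the point (6) is terminal, halt and return the solution $y$ or $\bar x$.

(iii) Solve $(I+UM_{\lambda e^h}U)\,p=2\cdot\mathbf 1$.

(iv) If $\|p-\mathbf 1\|_4>1/8$, *reject*: halve $h$ and go to (iii).

(v) Otherwise *accept*: replace $(u,\lambda,h)$ by $(up,\ \lambda e^h,\ \min\{2h,1\})$ and go to (ii).

**Proof of Theorem 3.1.** Rescaling $A$ only rescales $\lambda$, $\tau$, $\eta$ and $y'$, so assume $\|A\|=1$. Let $\theta=\ln\lambda$ and $\omega=u\,(M_\lambda u)$ at the current iterate.

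*Centrality.* Initially $\|\omega-\mathbf 1\|\le1/64$. After an acceptance, $\omega=p(2\cdot\mathbf 1-p)=\mathbf 1-(p-\mathbf 1)^2$, so this bound persists. The points (6) therefore lie in $\mathcal W_4$. Since $7/8\le p_i\le9/8$, consecutive vectors $x$ differ by factors of at most $9/7$.

Put $g=\ln(u/u(\theta))$ and $b=\|2\sinh(g/2)\|\ge\|g\|$. Since $M_\lambda\succ0$,

$$0\le\langle u-u(\theta),\ \omega/u-1/u(\theta)\rangle=\sum_i(\omega_i-1)(1-e^{-g_i})-b^2\le\frac{b(1+b)}{64}-b^2.$$

Consequently

$$\|\ln(u/u(\theta))\|\le1/63. \tag{7}$$

*Termination.* Suppose $\lambda\ge3\kappa\sqrt n$. If $\iota=1$, then

$$\|u\|^2\le\kappa^2\|Au\|^2\le\kappa^2\lambda^{-2}\sum_i\omega_i\le2/9.$$

Hence $\lambda^2A^{\mathrm T}Au=\omega/u-u>0$, and $y$ solves (2).

If $\iota=0$, Proposition 3.4 shows that the path has a limit $u^\infty>0$ with $\|\ln(u^\infty/u(\theta))\|\le1/3$. We have $Au^\infty=0$, because $\lambda^2\|Au(\theta)\|^2\le n$ along the path. By (7), $\|u^\infty/u-\mathbf 1\|<1$. Thus $\|\bar x/x-\mathbf 1\|<1$, and $\bar x$ solves (1).

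So all steps start in the range $-\ln(8n)\le\theta\le\ln(3\kappa\sqrt n)$.

*Acceptance.* Let $r=u(\theta+h)/u$. Then $(I+UM_{\lambda e^h}U)r=r+1/r$, so

$$\|p-r\|\le\|r+1/r-2\cdot\mathbf 1\|.$$

If $\int_\theta^{\theta+h}\|d\|_4\le1/20$, then (7) gives $\|\ln r\|_4\le1/15$. In that case $\|r-\mathbf 1\|_4\le0.08$ and $\|p-r\|\le0.01$, so the trial is accepted.

Since $\|d\|_4\le2\sqrt n$, the increment $h$ never falls below $1/(80\sqrt n)$. Rejections therefore outnumber acceptances by at most $O(\ln n)$.

*Counting.* Every trial with $h<1$ satisfies

$$\int_{\theta-h}^{\theta+2h}\|d\|_4>1/20. \tag{8}$$

After a rejection, this follows from the acceptance criterion just proved. After an acceptance it follows by induction, because the new interval in (8) contains the old one.

Consider the accepted steps that start in $[k,k+1)$. At most one has length 1. On each of the others, (8) shows that the uncentered maximal function of $\|d\|_4\,1_{[k-1,k+2]}$ is at least $1/(60h)$. These steps have disjoint interiors and lie in $[k,k+2]$. By the Hardy–Littlewood inequality in $L^2$, their number is $O(I_{k-1}+I_k+I_{k+1})$.

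It remains to sum $1+I_k$ over $O(\ln(n\kappa))$ integers $k$. The additive terms $1$, $n^{1/4}$ and $n^{0.48}$ contribute $O(n^{0.48}\ln(n\kappa))$. By Proposition 3.5, the indices $k\le0$ contribute $O(n^{1/2-c'})$ for some $c'>0$. Both amounts are within the claimed bound.

For $1<e^k\le\ln n$, put $t_k=e^{-k}\ln n\ge1$. Then

$$\sum S_k\,n^{-c/(1+e^k)}\le\sqrt n\min\Big\{1,\frac\kappa{\ln n}\Big\}\sum t_ke^{-ct_k/2}=O\Big(\sqrt n\min\Big\{1,\frac\kappa{\ln n}\Big\}\Big).$$

Finally, $\sum_{e^k>\ln n}S_k=O(\sqrt n\ln(1+\kappa/\ln n))$. □

### 3.3 The hard instances

Fix $\Gamma\ge4$. The construction uses constants $\delta\in(0,1)$, $L\ge2$ and $\varepsilon>0$, chosen in this order and depending only on $\Gamma$. Here and in Section 5, $c$ and $C$ denote positive constants that depend on $\Gamma$ but not on $\varepsilon$. We always take $\varepsilon$ sufficiently small, and then $N$ sufficiently large.

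Given integers $N$ and $K$, put

$$D=\lfloor\log_4(\varepsilon N)\rfloor,\qquad \ell_k=L^kD/\varepsilon\ \ (0\le k\le K),\qquad \Lambda=\ell_K.$$

We require $N$, $K$ and a real parameter $\alpha$ to satisfy

$$3\le K\le\varepsilon N,\qquad N\le n/10,\qquad 0<\alpha\le1,\qquad \alpha\Lambda\sqrt{NK}\le\varepsilon\sqrt n. \tag{9}$$

We name the coordinates of $x$ and describe the rows of $A$ as linear forms.

The *core variables* are a set $\mathcal B$ of $N$ variables, together with $p_j,q_j$ $(0\le j\le D)$, $v_k$ $(0\le k\le K)$, and $t$. We abbreviate

$$H=N^{-1/2}\sum_{i\in\mathcal B}x_i,\qquad z_j=p_j-q_j,\qquad r_j=p_j+q_j,$$

$$a_j=2^{-j}(4+j/D)+2^{-D},\qquad \gamma_j=2^{-j}(2-j/D),$$

$$Y_k=\sum_{j=1}^D\gamma_jr_j+\begin{cases}20\,p_0,&k\text{ even},\\ 20\,q_0,&k\text{ odd}.\end{cases}$$

The *core forms* are $t$ and

$$R_0=r_0-H,\qquad R_1=z_1-z_0,\qquad R_{j+1}=z_{j+1}-r_j+\tfrac12a_jH\quad(1\le j<D),$$

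$$Q_k=\ell_k^{-1/2}Y_k-\ell_k^{-1}v_k\quad(0\le k\le K).$$

The $i$-th core form receives two *slack variables* $\xi_i,\xi_i'$ and a coefficient $b_i$. We take $b_i=(D+1)^{-1/2}$ for the forms $R_j$, and $b_i=(K+2)^{-1/2}$ for the others.

There are eight further variables $t',g_0,g_1,g_2,g_3,g_1',g_2',g_3'$. This makes at most $2N$ variables so far. The remaining ones form a set $\mathcal G$ with $|\mathcal G|\ge n/2$.

The rows of $A$ are:

- the *core rows*, obtained by adding $\alpha(\xi_i-\xi_i')$ to the $i$-th core form;
- the *holding row* $\ \sum_ib_i(\xi_i+\xi_i')+g_1+g_2+g_3+|\mathcal G|^{-1/2}\sum_{i\in\mathcal G}x_i-g_0$;
- the *guard rows* $\ \alpha(g_1+\delta g_2-\delta^2g_3)\ $ and $\ g_1'+\delta g_2'-\delta^2g_3'$.

There are $D+K+6<n$ rows, and the column of $t'$ is zero.

The parts play the following roles. As $\lambda$ passes $\ell_1,\ell_2,\dots$, the forms $Q_k$ drive $z_1/H$ back and forth. Each form $R_{j+1}$ folds this motion and doubles its frequency. The slacks keep the condition number small, and the holding row keeps them negligible for $\ell_0\le\lambda\le\Lambda$. The ratio $t'/t$ records $\lambda$, and the guard rows prevent an early stop.

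**Proposition 3.6** *There are $\delta\in(0,1)$ and $C_1,C_2\ge1$, depending on $\Gamma$ but not on $L$ or $\varepsilon$, such that:*

*(a) $\rho_P(A)>0$ and $\mathcal C(A)\le C_1/\alpha$.*

*(b) At every point of $\mathcal W_\Gamma$, $\ \min\{\lambda,\Lambda\}/C_2\le t'/t\le C_2\max\{1,\lambda\}$.*

*(c) No point of $\mathcal W_\Gamma$ with $\lambda\le\Lambda$ is terminal.*

**Proof.** See Section 5.1. □

We now fix $L=\max\{10^{10},(C_2\Gamma^2)^4\}$.

**Proposition 3.7** *Let $\ell_0\le\lambda\le\Lambda$ and $\omega\in[1/\Gamma,\Gamma]^n$. The coordinates of $u(\lambda,\omega)$ satisfy:*

*(a) $\min\{p_j,q_j\}\le C\varepsilon2^{-D}H$ and $|z_j|\le a_jH$, for $1\le j\le D$.*

*(b) $\big|z_{j+1}-|z_j|+\tfrac12a_jH\big|\le C\varepsilon(2^{-j}/D+2^{-D})H$, for $1\le j<D$.*

*(c) If $L^{-1/4}\le\lambda/\ell_k\le L^{1/4}$, then $(-1)^kz_1\le-H/2$.*

**Proof.** See Section 5.2. □

**Proof of Theorem 3.2.** We first show that every $\Gamma$-trajectory has at least $2^DK/48$ steps.

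The ratio $t'/t$ starts at 1 and changes by a factor of at most $\Gamma^2$ per step. The last point has $\lambda\ge\Lambda$ by Proposition 3.6(c), so there $t'/t>\ell_{K-1}$. Cut the trajectory at the first point with $t'/t\ge\ell_{K-1}$, and keep the longest final portion on which $t'/t\ge\ell_1$. By Proposition 3.6(b), every retained point has $\ell_0\le\lambda\le\Lambda$.

For $1\le k\le K-1$, the first retained point with $t'/t\ge\ell_k$ has $t'/t<\Gamma^2\ell_k$, and hence $L^{-1/4}\le\lambda/\ell_k\le L^{1/4}$. Let $\mathcal I_1$ be the list of these $K-1$ points.

To each retained point attach the vector $u(\lambda,xs/\mu)$, and let $\zeta_j$ be the value of $z_j/H$ at that vector. By Proposition 2.3(a), the ratio $p_j/q_j$ in the attached vectors changes by a bounded factor per step. So between two points where $\zeta_j$ has opposite signs, endpoints included, there is a point with $1/C\le p_j/q_j\le C$. At that point $|\zeta_j|\le C\varepsilon2^{-D}$, by Proposition 3.7(a).

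Form $\mathcal I_{j+1}$ from $\mathcal I_j$ by inserting one such point between any two consecutive entries where $\zeta_j$ has opposite signs. Then $\mathcal I_j$ has at most $2^{j-1}K$ consecutive pairs. Let $V_j$ be the sum of the absolute increments of $\zeta_j$ along $\mathcal I_j$.

Proposition 3.7(c) gives $V_1\ge K-2$. The variation of $|\zeta_j|$ along $\mathcal I_{j+1}$ is at least $V_j-C\varepsilon2^{j-D}K$. By Proposition 3.7(b),

$$V_{j+1}\ge V_j-C\varepsilon K\,(1/D+2^{j-D}).$$

Summing over $j$ gives $V_D\ge K-2-C\varepsilon K\ge K/4$. Since $|\zeta_D|\le a_D=6\cdot2^{-D}$, at least $2^DK/48$ consecutive pairs of $\mathcal I_D$ consist of distinct points. So the number of steps is at least

$$2^DK/48\ \ge\ K\sqrt{\varepsilon N}/96. \tag{10}$$

It remains to choose the parameters. Let $\kappa_0=C_1$, $\alpha=C_1/\kappa$ and $\chi=\varepsilon^2\kappa/(C_1\ln n)$. Since $D\le\ln n$, the last condition in (9) follows from $L^K\sqrt{KN/n}\le\chi$.

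- If $\chi\ge L^6$, take $N=\lfloor n/10\rfloor$ and $K=\min\{\lfloor\frac12\log_L\chi\rfloor,\lfloor\varepsilon N\rfloor\}$.
- If $\chi<L^6$, take $K=3$ and $N=\lfloor(\chi/L^6)^2n/10\rfloor$.

In both cases $N=\Omega(n/\ln^2n)$, so for large $n$ the number $N$ is large and (9) holds. Proposition 3.6(a) gives $\mathcal C(A)\le\kappa$. Since $\kappa\le2^n$, both choices give $K\sqrt N=\Omega(\sqrt n\ln(1+\kappa/\ln n))$, with a constant depending only on $\Gamma$. □

**Proof of Corollary 3.3.** (a) Use the instance built for $8\Gamma^2$. Stop the path when $\lambda$ first equals $\Lambda$; this is the only property of the last point used in proving (10). There $\mu\ge2/((n+4)\Lambda)$. Also $\|A\|=O(1)$, as shown in Section 5.1. So inserting $O(\ln n+K)$ vertices ensures $\mu^+\ge\mu/2$ on every segment.

The midpoint of a segment lies in $\mathcal W_\Gamma$, so $x_i^+s_i$ and $x_is_i^+$ are at most $4\Gamma\mu$. Hence $x/(8\Gamma^2)\le x^+\le8\Gamma^2x$, and (10) applies. The number of inserted vertices is negligible compared with (10).

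(b) Consider a step with target $\bar\mu$ and length $h$. Let $G(\sigma)$, $0\le\sigma\le1$, be one of the $n+2$ terms of (4) along the step. The Nesterov–Todd equation for the corresponding block gives $G'(0)=h(\nu\bar\mu-G(0))$, where $\nu\in\{1,2\}$ is the barrier parameter of the block. Thus

$$G(\sigma)=(1-\sigma)^2G(0)+\sigma(1-\sigma)G_*+\sigma^2G(1),\qquad G_*=(2-h)G(0)+h\nu\bar\mu.$$

We have $G(0)\le G_*\le3\Gamma\mu$ and $\mu^+\le\mu$. It follows that the whole segment lies in $\mathcal W_{3\Gamma}$, and (a) applies. □

## 4 Proof of Propositions 3.4 and 3.5

Write $\Delta_hf(\theta)=f(\theta+h)-f(\theta)$.

### 4.1 Proof of Proposition 3.4

We have $w=(P_0+\sigma P_1)v$, where

$$(P_0,P_1,\sigma)=(I,A^{\mathrm T}A,\lambda^2)\ \text{ if }\iota=0,\qquad (P_0,P_1,\sigma)=(A^{\mathrm T}A,I,\lambda^{-2})\ \text{ if }\iota=1.$$

Let $\sigma'$ be the value of $\sigma$ at $\theta+h$, and let $\Delta=\Delta_hv$. Completing the square gives

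$$-\langle\Delta,\Delta_hw\rangle=-\Delta^{\mathrm T}(P_0+\sigma'P_1)\Delta-(\sigma'-\sigma)\Delta^{\mathrm T}P_1v\le\frac{(\sigma'-\sigma)^2}{4\sigma'}v^{\mathrm T}P_1v=\sigma\,v^{\mathrm T}P_1v\,\sinh^2h.$$

The factor $\sigma\,v^{\mathrm T}P_1v$ equals $\lambda^2\|Au\|^2$ if $\iota=0$, and $\|u\|^2$ if $\iota=1$. By (5), these two numbers add up to $n$.

If $\iota=0$, then $-\lambda^2A^{\mathrm T}Au\le u$, so Proposition 1.1 gives $\lambda^2\|Au\|\le\kappa\|u\|\le\kappa\sqrt n$. If $\iota=1$, it gives $\|u\|\le\kappa\|Au\|\le\kappa\sqrt n/\lambda$. This proves the first claim. Dividing by $h^2$ and letting $h\to0$ proves the second. □

### 4.2 Proof of Proposition 3.5

For $a,b>0$ and real $t$, put

$$\gamma(a,b)=\frac{(b-a)^2}{a+b},\qquad \Phi(a,b)=\frac{(b-a)^3}{a+b},\qquad \psi(t)=4\sinh^2(t/2)-t^2.$$

Note that $|\Phi(a,b)|\le(b-a)^2$ and $\psi(t)\ge t^4/12$.

**Lemma 4.1** *For positive numbers $a_-,a,b$,*

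$$\psi(\ln(b/a))\le\gamma(a,b)\,\gamma(1/a,1/b), \tag{11}$$

$$\gamma(a,b)^2\le1028\,(b-2a+a_-)^2+256\,\big(\Phi(a_-,a)-\Phi(a,b)\big). \tag{12}$$

**Proof.** With $t=\ln(b/a)$, the right side of (11) equals $4\sinh^2(t/2)-4\tanh^2(t/2)$. This is at least $\psi(t)$.

For (12), move linearly from the pair $(a_-,a)$ to the pair $(a,b)$ as $t$ runs over $[0,1]$. Let $\delta_t$ and $\sigma_t$ be the difference and the sum of the current pair. Put $\gamma_t=\delta_t^2/\sigma_t$ and $q=b-2a+a_-$. Then $\dot\delta_t=q$, $|\dot\sigma_t-2\delta_t|\le|q|$ and $|\delta_t|\le\sigma_t$. Hence

$$\frac{d}{dt}\frac{\delta_t^3}{\sigma_t}\le4\gamma_t|q|-2\gamma_t^2\le4q^2-\gamma_t^2.$$

If $|q|\le|\delta_1|/2$, then $|\delta_t|\ge|\delta_1|/2$ and $\sigma_t\le4\sigma_1$, so $\gamma_1\le16\gamma_t$. Otherwise $\gamma_1\le|\delta_1|\le2|q|$. In both cases $\gamma_1^2\le256\gamma_t^2+4q^2$. Integrating over $t$ gives (12). □

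**Proof of Proposition 3.5.** We may assume that $n$ is large. In this proof $c$ and $C$ are absolute constants, and $\tilde O$ hides a fixed power of $\ln n$.

Let $\ell=1+e^k\le1+\ln n$. On $[k-1,k+3]$, rescale $v$ and $w$ by constants so that

$$v=\sqrt\ell\,e^{\iota(\theta-k)}u(\theta),\qquad w=1/v=P(\theta)v,\qquad P(\theta)=\ell^{-1}e^{-2\iota(\theta-k)}M_\lambda.$$

Then

$$c\,\ell^{-1}I\preceq P\preceq C\ell I,\qquad \|\dot P\|,\ \|\ddot P\|\le C\ell. \tag{13}$$

We have $v^{\mathrm T}Pv=n$, $\dot w=P\dot v+\dot Pv$ and $\langle\dot v,\dot w\rangle\le0$. With (13), these show that $v,w,\dot v,\dot w$ all have norm $\tilde O(\sqrt n)$. Put $g=\ln v$, so that $\dot g=d+\iota\mathbf 1$ and $\|\dot g\|^2\le n$.

For $0<h\le1$ define the following quantities, where all outer integrals are over $\theta\in[k,k+1]$:

$$B(h)=-h^{-2}\!\int\langle\Delta_hv,\Delta_hw\rangle=h^{-2}\!\int\sum_i4\sinh^2(\Delta_hg_i/2),$$

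$$T(h)=h^{-2}\!\int\sum_i\psi(\Delta_hg_i),\qquad E(h)=h^{-2}\!\int\big(\|\Delta_h^2v\|^2+\|\Delta_h^2w\|^2\big),$$

$$V(h)=\int\frac1h\int_0^h\big\|\dot g(\theta+t)-h^{-1}\Delta_hg(\theta)\big\|^2\,dt.$$

Let $B(0)=\lim_{h\to0}B(h)=\int\|\dot g\|^2$. We establish three relations. In each we use that shifting the range of integration by at most $h$ changes an integral by at most $2h$ times the supremum of the absolute value of its integrand.

First, expanding the square in $V$ gives

$$B(h)-B(0)+V(h)=T(h)+O(nh). \tag{14}$$

Second, bound the product in (11) by half the sum of the squares of its factors. Apply (12) to the values of each $v_i$ and each $w_i$ at $\theta-h,\theta,\theta+h$. After summation and integration, the terms in $\Phi$ cancel except on two intervals of length $h$, where they are $\tilde O(nh^2)$. Therefore

$$T(h)\le CE(h)+\tilde O(nh). \tag{15}$$

Third, let $h\le1/2$. Apply the identity

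$$\langle a+a',b+b'\rangle+\langle a'-a,b'-b\rangle=2\langle a,b\rangle+2\langle a',b'\rangle$$

to two consecutive increments of $v$ and of $w$. It gives

$$B(2h)-B(h)=\frac1{4h^2}\int\langle\Delta_h^2v,\Delta_h^2w\rangle+\tilde O(nh).$$

By the product rule for differences, $\|\Delta_h^2w-P\Delta_h^2v\|=\tilde O(\sqrt n\,h^2)$. Also $\|\Delta_h^2v\|=\tilde O(\sqrt n\,h)$. By (13), every vector $a$ satisfies $\langle a,Pa\rangle\ge c\,\ell^{-1}(\|a\|^2+\|Pa\|^2)$. So $B(2h)-B(h)\ge cE(h)/\ell-\tilde O(nh)$. Combining this with (15),

$$B(2h)-B(h)\ge\frac c\ell\,T(h)-\tilde O(nh), \tag{16}$$

where we may take $c\le1/4$.

We now iterate over the scales $h_j=2^{-j}$. Put

$$X_j=B(h_j)-B(0)+n^{1.01}h_j.$$

Summing (16) over all scales finer than $h_j$ shows that $X_j\ge0$. Relations (14) and (16) give

$$X_j+V(h_j)\le T(h_j)+2n^{1.01}h_j,\qquad X_{j-1}-X_j\ge\frac c\ell\,T(h_j)+\frac12n^{1.01}h_j. \tag{17}$$

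In particular, $X_{j-1}\ge(1+c/\ell)X_j$.

Let $J=\lceil\frac1{20}\log_2n\rceil$. Proposition 3.4 and the bound $S_k^2\ge n/\ln^2n$ give $X_J\le2S_k^2+n^{0.96}\le3S_k^2$. Hence

$$X_{2J}\le3S_k^2\,n^{-c'/\ell}$$

for an absolute constant $c'>0$. By (17), $\sum_{j=2J+1}^{3J}T(h_j)\le\ell X_{2J}/c$. Since $\ell=O(J)$, one of these $J$ scales, say $h$, satisfies

$$T(h)\le CS_k^2\,n^{-c'/\ell}.$$

For this scale, (17) gives $V(h)\le T(h)+2n^{0.96}$. Moreover $h\ge n^{-0.15}/8$, so

$$\int\|h^{-1}\Delta_hg\|_4^4\le12\,T(h)/h^2\le Cn^{1.3}.$$

Using $\|\cdot\|_4\le\|\cdot\|$ and the Cauchy–Schwarz inequality, we conclude that

$$\int\|\dot g\|_4^2\le2V(h)+2\int\|h^{-1}\Delta_hg\|_4^2+O(nh)\le C\big(S_k^2\,n^{-c'/\ell}+n^{0.96}\big).$$

Since $\|d-\dot g\|_4\le n^{1/4}$, the proposition follows. □

## 5 Proof of Propositions 3.6 and 3.7

Let $u=u(\lambda,\omega)$ with $\omega\in[1/\Gamma,\Gamma]^n$. Unless stated otherwise, the names of the variables now denote coordinates of $u$. The *multiplier* of a row is $\lambda^2$ times its value at $u$. If $\phi$ is the vector of multipliers, then (5) reads

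$$\omega_i/u_i=u_i+(A^{\mathrm T}\phi)_i. \tag{18}$$

In the equation of a named variable we write $\omega$ for the weight of that variable.

**Lemma 5.1** *The multiplier $\pi$ of the holding row satisfies $0<\pi\le g_0$. If $\lambda\ge1$, then $\pi\ge c\sqrt n$.*

**Proof.** The equation $\omega/g_0=g_0-\pi$ gives $\pi\le g_0\le\pi_++\sqrt\Gamma$. We may assume $\pi\le|\mathcal G|^{1/2}$. Then $\omega_i/u_i\le u_i+1$ for $i\in\mathcal G$, so $u_i\ge1/(2\Gamma)$ there. Evaluating the holding row gives

$$\pi/\lambda^2\ge|\mathcal G|^{1/2}/(2\Gamma)-\pi_+-\sqrt\Gamma.$$

The remaining claims follow, since $|\mathcal G|\ge n/2$ is large. □

The slacks of a core row with multiplier $\varphi$ and coefficient $b$ satisfy

$$\omega/\xi=\xi+b\pi+\alpha\varphi,\qquad \omega/\xi'=\xi'+b\pi-\alpha\varphi.$$

Call $\Pi=b\pi/(2\alpha)$ the *threshold* of the row. Then

$$\varphi\ge-\Pi\ \Rightarrow\ \alpha\xi\le\Gamma/\Pi,\qquad\quad \varphi\le\Pi\ \Rightarrow\ \alpha\xi'\le\Gamma/\Pi. \tag{19}$$

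For $\lambda\ge1$, Lemma 5.1, condition (9) and the inequality $D+1\le\Lambda$ give

$$\Pi\ge c\,\varepsilon^{-1}\sqrt{\Lambda N}\ \text{ for the rows }R_j,\qquad \Pi\ge c\,\varepsilon^{-1}\Lambda\sqrt N\ \text{ for the other core rows.} \tag{20}$$

### 5.1 Proof of Proposition 3.6

None of the constants in this subsection depends on $L$.

(a) The norm of $A$ is bounded by an absolute constant. Indeed, the forms $R_j$ consist of a banded part and a part in $H$ with summable coefficients. The norms of the forms $Q_k$ decay geometrically. The slack part of the core rows has norm $\sqrt2\,\alpha$, and each of the last three rows has norm at most 3.

Let $y$ have components $y_c$ on the core rows, $y_h$ on the holding row, and $y_g,y_g'$ on the guard rows. Put $Z=\|(A^{\mathrm T}y)_+\|$. The columns of $g_0$ and $\mathcal G$ give $|y_h|\le Z$. The slack columns then give $\alpha\|y_c\|\le Z+\sqrt2\,|y_h|\le3Z$. The columns of $g_1,g_3,g_1',g_3'$ give $\alpha\delta^2|y_g|\le2Z$ and $\delta^2|y_g'|\le Z$. By Proposition 1.1, $\rho_P(A)\ge\alpha\delta^2/7$.

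(b) Let $\varphi$ be the multiplier of the row $t+\alpha(\xi-\xi')$. Multiply the equations of $t,\xi,\xi'$ by these variables and add. Since $\pi>0$, we get $t^2+\varphi^2/\lambda^2\le3\Gamma$. Together with $\omega/t=t+\varphi$, this gives

$$c/\max\{1,\lambda\}\le t\le C.$$

Now let $\lambda\ge1$ and $\lambda'=\min\{\lambda,\Lambda\}$. If $\varphi\ge\lambda'$, then $t\le\Gamma/\lambda'$. Otherwise (19) and (20) give $t\le\varphi/\lambda^2+\alpha\xi'\le C/\lambda'$. Finally, $t'=\sqrt\omega$. This proves (b) for $u$, and Proposition 2.3(a) transfers it to $x$.

(c) By (a), system (2) has no solution. So it suffices to show that $\bar x$ has a negative coordinate.

As in (b), the three variables of either guard row are at most $\sqrt{3\Gamma}$, and its multiplier is at most $\sqrt{3\Gamma}\,\lambda$ in absolute value. If $\lambda\le1$, then (18) shows that $g_1',g_2',g_3'$ lie between $c$ and $C$. If $1\le\lambda\le\Lambda$, then

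$$\omega/g_i=\pi+O(1+\alpha\Lambda)\qquad(i=1,2,3).$$

By (9) and Lemma 5.1, these three variables lie between $c/\pi$ and $C/\pi$, and $g_i/g_0\le C/n$.

Take the primed triple in the first case and the unprimed triple in the second. Let $x_1,x_2,x_3$ be the corresponding coordinates of $x$. By Proposition 2.3(a), their ratios are bounded by a constant $C_3\ge1$ that does not depend on $\delta$. Set $\delta=1/(12C_3^2)$.

The vector $\bar p=\bar x/x$ is the orthogonal projection of $\mathbf 1$ onto $\ker(A\operatorname{diag}(x))$. So $\bar p=\mathbf 1-x\,(A^{\mathrm T}\hat y)$ for some $\hat y$, and $\|\mathbf 1-\bar p\|\le\sqrt n$. Looking at the coordinate $g_0$, we see in the second case that $|\hat y_h|x_i\le C/\sqrt n\le1/2$ for $i=1,2,3$. In both cases, therefore,

$$\bar p_i=\beta_i-\sigma m_i\quad(i=1,2,3),\qquad m=\Big(1,\ \delta\frac{x_2}{x_1},\ -\delta^2\frac{x_3}{x_1}\Big),$$

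where $\sigma$ is a scalar and $1/2\le\beta_i\le3/2$.

The guard row says $\sum m_i\bar p_i=0$, so $|\sigma|\le\|\beta\|\le3$. Hence $\bar p_2\ge1/4$ and $\bar p_3\le2$. It follows that

$$\bar p_1=-m_2\bar p_2-m_3\bar p_3\le-\frac{\delta}{4C_3}+2C_3\delta^2<0. \qquad\square$$

### 5.2 Proof of Proposition 3.7

We first modify (18). For $1\le j\le D$, replace the terms $p_j$ and $q_j$ on its right side by

$$\tilde p_j=\min\{p_j,\ 2^{-j}\sqrt{N/D}\},\qquad \tilde q_j=\min\{q_j,\ 2^{-j}\sqrt{N/D}\}.$$

The modified system has a positive solution. It is the optimality condition of a coercive convex function, obtained by continuing the corresponding quadratic terms linearly. Lemma 5.1, (19) and (20) remain valid, since their proofs do not use the modified equations.

We prove the estimates for this solution. In Step 3 we find that the truncation is inactive, so that the solution is $u(\lambda,\omega)$.

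Let $\varphi_j$ be the multiplier of the row of $R_j$, with $\varphi_{D+1}=0$. Let $\ell_k^{1/2}\sigma_k$ be the multiplier of the row of $Q_k$. Let $F_0$ and $F_1$ be the sums of $\sigma_k$ over even and odd $k$, and put $F=F_0+F_1$. The equations are

$$\omega/p_j=\tilde p_j+\gamma_jF+\varphi_j-\varphi_{j+1},\qquad \omega/q_j=\tilde q_j+\gamma_jF-\varphi_j-\varphi_{j+1}\qquad(1\le j\le D), \tag{21}$$

$$\omega/p_0=p_0+20F_0+\varphi_0-\varphi_1,\qquad \omega/q_0=q_0+20F_1+\varphi_0+\varphi_1, \tag{22}$$

$$\omega_i/u_i=u_i+N^{-1/2}\Psi\quad(i\in\mathcal B),\qquad \Psi=-\varphi_0+\tfrac12\sum_{j=1}^{D-1}a_j\varphi_{j+1}, \tag{23}$$

$$\omega/v_k=v_k-\ell_k^{-1/2}\sigma_k. \tag{24}$$

Put $f=\sqrt{N\lambda}$. Since $\lambda\ge D/\varepsilon$,

$$\varepsilon^{-1/2}f/\lambda\ \le\ \sqrt{N/D}\ \le\ \varepsilon^{1/2}f/D. \tag{25}$$

**Step 1: the multipliers.** Multiply the equations of all core and slack variables by these variables and add. The left sides add up to at most $2\Gamma N$. Since $\pi>0$, the squares of the untruncated core variables have sum at most $CN$, and every core multiplier is at most $C\lambda\sqrt N$ in absolute value.

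Together with (24), this gives $\sigma_k\le C\sqrt N\min\{\ell_k^{1/2},\lambda\ell_k^{-1/2}\}$. Summing two geometric series, we get $F,F_0,F_1\le Cf$.

The right sides of (21) are positive, so $|\varphi_j|\le2^{-j}\sqrt{N/D}+\gamma_jF+|\varphi_{j+1}|$. Hence

$$|\varphi_j|\le\sum_{i=j}^D\big(2^{-i}\sqrt{N/D}+\gamma_iF\big)\le C2^{-j}f\qquad(1\le j\le D). \tag{26}$$

Equation (22) now gives $-\varphi_0\le Cf$. Some $i\in\mathcal B$ has $u_i\le C$, so (23) gives $\Psi\ge-C\sqrt N$, and thus $\varphi_0\le Cf$. Therefore $|\varphi_0|,|\Psi|\le Cf$.

By (23) again, $u_i\ge c/\sqrt\lambda$ for all $i\in\mathcal B$. Thus

$$H\ge cf/\lambda,\qquad fH\ge cN. \tag{27}$$

By (20), the multipliers of the rows of $R_j$ and $Q_k$ are below their thresholds in absolute value. So (19) applies, and $|R_j|\le|\varphi_j|/\lambda^2+C/f$. Using (27), $\lambda\ge D/\varepsilon$ and $4^D\le\varepsilon N$, we obtain

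$$|R_j|\le C\varepsilon\,(2^{-j}/D+4^{-D})\,H\qquad(0\le j\le D). \tag{28}$$

**Step 2: the sizes of $F$ and $H$.** By (28), $r_1+r_2\ge r_1-z_2=\frac12a_1H-R_2\ge H/2$. Since $\gamma_j\ge2^{-j}$, it follows that $Y_k\ge H/8$.

Absorb the slacks of the row of $Q_k$ by putting $Y_k'=Y_k+\ell_k^{1/2}\alpha(\xi-\xi')$. By (19), (20) and (27), $|Y_k'-Y_k|\le C/f\le CH/N$. In particular $Y_k'\ge H/10$.

Equation (24) and the definition of $\sigma_k$ give

$$v_k-\omega/v_k=\ell_k^{-1/2}\sigma_k=(\lambda/\ell_k)^2\,(\ell_k^{1/2}Y_k'-v_k).$$

Hence $v_k$ lies between $\sqrt\omega$ and $\ell_k^{1/2}Y_k'$, and

$$\sigma_k=\frac{\lambda^2}{\lambda^2+\ell_k^2}\big(\ell_kY_k'-\ell_k^{1/2}\omega/v_k\big),\qquad 0\le\ell_k^{1/2}\omega/v_k\le\sqrt{\Gamma\ell_k}+\frac{10\,\Gamma}{H}.$$

Put $\vartheta_k=\lambda\ell_k/(\lambda^2+\ell_k^2)$, so that $\sum_k\vartheta_k\le C$. Then

$$\sum_k|\sigma_k-\lambda\vartheta_kY_k|\le C\Big(\frac{\lambda H}N+\sqrt\lambda+\frac KH\Big)\le C\varepsilon\lambda H. \tag{29}$$

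The last inequality uses (27), $K\le\varepsilon N$ and $N\ge\varepsilon^{-2}$.

Some $\vartheta_k$ is at least $1/(2\sqrt L)$. So (29) gives $F\ge c\lambda H$. With $F\le Cf$ and (27), we conclude that

$$cf\le F\le Cf,\qquad cf/\lambda\le H\le Cf/\lambda. \tag{30}$$

**Step 3: folding.** For $1\le j<D$,

$$\gamma_j-\sum_{i=j+1}^D\gamma_i\ \ge\ \gamma_j-\Big(2-\frac{j+1}D\Big)(2^{-j}-2^{-D})\ \ge\ \frac{2^{-j}}D+2^{-D}.$$

By (25) and (30), $\sqrt{N/D}\le F/D$. The first inequality in (26) then gives

$$\gamma_jF-\varphi_{j+1}\ge2^{-D}F.$$

This also holds for $j=D$. Adding the two equations (21), we find

$$\min\{p_j,q_j\}\le\Gamma\,2^D/F\le C\,2^DH/N\le C\varepsilon2^{-D}H.$$

Since $r_j=|z_j|+2\min\{p_j,q_j\}$, this bound and (28) prove (b).

Next, (28) gives $r_0\le2H$ and $|z_1|\le2H\le a_1H$. We also have

$$a_{j+1}-\tfrac12a_j=\tfrac12\,(2^{-j}/D+2^{-D}).$$

So (b) yields $|z_j|\le a_jH$ by induction on $j$, which completes (a).

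In particular $r_j\le7\cdot2^{-j}H$ for $j\ge1$. By (25) and (30), this is less than $2^{-j}\sqrt{N/D}$. The truncation is therefore inactive, and our solution is $u(\lambda,\omega)$.

**Step 4: the sign of $z_1$.** The bounds above give $H/8\le Y_i\le45H$ for all $i$, and $|\varphi_1|\le3F$. Suppose $L^{-1/4}\le\lambda/\ell_k\le L^{1/4}$. Then

$$\vartheta_k\ge\tfrac12L^{-1/4},\qquad \sum_{i\ne k}\vartheta_i\le4L^{-3/4}.$$

Since $L\ge10^{10}$ and $\varepsilon$ is small, (29) gives $\sum_{i\ne k}|\sigma_i|\le\sigma_k/10$.

Let $k$ be even. Then $F_0-F_1\ge F/2$. Subtracting the two equations (22), and using $H\le F$, we get

$$\omega/p_0\ \ge\ z_0+20(F_0-F_1)-2\varphi_1\ \ge\ -2H+10F-6F\ \ge\ F.$$

Thus $p_0\le\Gamma/F\le CH/N$. By (28),

$$z_1=2p_0-H-R_0+R_1\le-H/2.$$

For odd $k$, the same argument with $p_0$ and $q_0$ exchanged gives $z_1\ge H/2$. This proves (c). □
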